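# When to Stop Stochastic Average Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic average gradient (SAG) method stores an average of old gradients, whose norm is a popular stopping criterion. Glasmachers justified this criterion for a deterministic variant with a very small learning rate. We ask whether the norm can also stop the actual, randomized method at full speed. The plain criterion cannot: for every learning rate there is a problem on which it almost surely fires at a non-optimal point that does not improve as the tolerance shrinks. An exponential moving average of the squared norm repairs it. This criterion is valid if its memory is longer than one epoch, and invalid if it is shorter. We bound the error at the random stopping time with explicit, asymptotically sharp factors that do not depend on the length of the run. With a suitable learning rate, SAG keeps its usual complexity and certifies the expected objective gap as well as the exact gradient would, up to a factor of four.

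## 1 Introduction

Let

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d,\quad n\ge2,$$

where each $f_i$ is convex with an $L$-Lipschitz gradient $g_i$. We write $g=\nabla f$ and assume that $f$ attains its minimum $f^*$. Some statements also require that $f$ be $\mu$-strongly convex.

The SAG method [9, 12] stores one vector $y_i$ per component. In iteration $t=1,2,\dots$ it draws an index $j^{(t)}$ uniformly and independently, and sets

$$y_i^{(t)}=\begin{cases}g_i(\theta^{(t-1)})&\text{if } i=j^{(t)},\\ y_i^{(t-1)}&\text{otherwise,}\end{cases}\qquad a^{(t)}=\frac1n\sum_{i=1}^n y_i^{(t)},\qquad \theta^{(t)}=\theta^{(t-1)}-\eta a^{(t)}.$$

We abbreviate $g^{(t)}=g(\theta^{(t)})$ and $g_i^{(t)}=g_i(\theta^{(t)})$. As in [4] we initialize $y_i^{(0)}=g_i^{(0)}$, so that $a^{(1)}=g^{(0)}$. An epoch consists of $n$ iterations. With the default learning rate $\eta=\frac1{16L}$, SAG reaches accuracy $\epsilon$ in $\mathcal O((n+L/\mu)\log\frac1\epsilon)$ iterations [12].

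The inventors of SAG suggested stopping once $\|a^{(t)}\|\le\epsilon$. We call this the *plain criterion*, and the survey [5] lists it as a heuristic. The only justification we know is due to Glasmachers [4]. He replaces random sampling by round-robin selection, which gives the incremental aggregated gradient method [3], and shows that $\|a^{(t)}-g^{(t-1)}\|\le\frac12\|g^{(t-1)}\|$ for $\eta=\frac2{5Ln}$. The price is a complexity of order $nL/\mu$ instead of $n+L/\mu$.

Is this price necessary, or do the norms $\|a^{(t)}\|$ also tell us when to stop the fast, randomized method? We show that they do, provided that they are remembered for long enough. For $\alpha\in(0,1)$ define the *smoothed criterion* by

$$b_1=\|a^{(1)}\|^2,\qquad b_t=(1-\alpha)b_{t-1}+\alpha\|a^{(t)}\|^2,\qquad T=\min\{t: b_t\le\epsilon^2\}.\tag{1}$$

It returns $\hat\theta=\theta^{(T-1)}$, the point of the last gradient evaluation. Its memory is about $1/\alpha$ iterations, and it needs no extra gradients. Section 2 proves that the root mean square of $\|g(\hat\theta)\|$ is $\mathcal O(\sqrt{1+n\eta L}\,\epsilon)$, together with a similar bound for the objective. Section 3 shows that the critical memory is exactly one epoch. It also determines the exact range of learning rates to which the guarantee of [4] extends.

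The closest bound for randomized SAG is by Zhu, Heath and Mitra [13]. For a horizon $K$ fixed in advance, they show that with probability $1-\delta$ the error of $a^{(t)}$ is at most $\eta L$ times the sum of the last $\mathcal O(n\log(nK/\delta))$ norms. Read as a stopping test, this loses a factor of order $1+n\eta L\log(nK/\delta)$. Our mean-square bound removes the horizon and replaces $n\eta L$ by its square root. Other stopping rules concern methods with unbiased gradients. Aolaritei et al. [2] construct confidence sequences for stochastic gradient descent. Jastrzębski [7] stops an adaptive mini-batch method with a statistic similar to (1). His guarantee grows with the number of tests unless the threshold decreases over time.

## 2 Analysis of SAG with the smoothed criterion

Throughout this section $0<\eta<1/L$, and

$$\beta=\frac{1-\eta L}{n-\eta L}\in\Big(0,\frac1n\Big).$$

**Theorem 1.** *Let $0<\alpha<\beta$ and $q=\beta/(\beta-\alpha)$. For every $\epsilon>0$ the time $T$ is almost surely finite, and*

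$$\mathbf E\|g(\hat\theta)\|^2\le q\,(1+n\eta L)\,\epsilon^2.\tag{2}$$

*If $f$ is $\mu$-strongly convex, then also*

$$\mathbf E[f(\hat\theta)]-f^*\le q\,(1+n\eta\mu)\,\frac{\epsilon^2}{2\mu},\tag{3}$$

*and, for $\epsilon\le\|g^{(0)}\|$,*

$$\mathbf E[T]\le1+3\sigma\Big(2+\ln\frac{\|g^{(0)}\|^2}{\epsilon^2}\Big),\qquad \sigma=\frac1\alpha+\frac{2n}{1-\eta L}+\frac1{2\eta\mu}.\tag{4}$$

For example, $\alpha=\frac1{4n}$ gives $q\le2$ for all $\eta\le\frac1{2L}$, including the default learning rate. If moreover $\eta=\min\{\frac1{2L},\frac1{n\mu}\}$, then

$$\mathbf E[f(\hat\theta)]-f^*\le 4\cdot\frac{\epsilon^2}{2\mu}\qquad\text{and}\qquad\sigma\le9n+\frac L\mu .$$

The exact test $\|g\|\le\epsilon$ would certify a gap of $\epsilon^2/(2\mu)$.

*Proof.* Let $\ell_i^{(t)}\le f_i$ be the tangent of $f_i$ at the point where $y_i^{(t)}$ was computed. The linearization error

$$\Gamma_t=\frac1n\sum_{i=1}^n\big(f_i-\ell_i^{(t)}\big)$$

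is familiar from bundle and surrogate methods [8, 10]. It is non-negative and convex, with gradient $g-a^{(t)}$. Define

$$A_t=\|a^{(t)}\|^2,\qquad X_t=\frac2{n\eta}\Gamma_t(\theta^{(t-1)}),\qquad Z_t=A_t+X_t.$$

The algorithm observes $A_t$ but not $X_t$. Initially $X_1=0$ and $Z_1=b_1$.

Lemma 5 below shows that $T$ is finite and proves (4). Lemmas 2 and 3 give $\mathbf E[Z_T]\le q\epsilon^2$. Lemma 4 converts this bound into (2) and (3). □

A non-negative function $\phi$ with an $L$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2L\phi$, as a gradient step with learning rate $1/L$ shows. Applied to each $f_i-\ell_i^{(t)}$, this gives

$$\|g(\theta)-a^{(t)}\|^2\le\frac1n\sum_{i=1}^n\|g_i(\theta)-y_i^{(t)}\|^2\le2L\,\Gamma_t(\theta).\tag{5}$$

Write $\mathbf E_t$ for the expectation given $j^{(1)},\dots,j^{(t)}$, and put $H_t=\frac2{n\eta}\big(f(\theta^{(t-1)})-f^*\big)$. The first lemma says that $Z_t$ is a supermartingale that decreases in proportion to its unobserved part. Its second inequality is an analogue of the energy balance of the heavy ball method [11].

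**Lemma 2.** *For all $t\ge1$,*

$$\mathbf E_t\Big[A_{t+1}+\frac{X_{t+1}}{1-\beta}\Big]\le Z_t,\tag{6}$$

$$\mathbf E_t[H_{t+1}+A_{t+1}]\le H_t+A_t-\frac2nA_t+\frac{\eta L}{n-1}\mathbf E_t[X_{t+1}].\tag{7}$$

*For every stopping time $S$, with the convention $Z_\infty=0$,*

$$\mathbf E\sum_{t>S}X_t\le\frac{n-1}{1-\eta L}\,\mathbf E[Z_S],\qquad \mathbf E\sum_{t\ge S}X_t\le\frac1\beta\,\mathbf E[Z_S].\tag{8}$$

*Proof.* Let $\hat X_t=\frac2{n\eta}\Gamma_t(\theta^{(t)})$ and $D_t=\frac2n\langle g^{(t)}-a^{(t)},a^{(t)}\rangle$. Since $\theta^{(t-1)}=\theta^{(t)}+\eta a^{(t)}$, the tangent inequalities for $\Gamma_t$ and $f$ at $\theta^{(t)}$ read

$$\hat X_t\le X_t-D_t,\qquad H_{t+1}\le H_t-D_t-\frac2nA_t.$$

The increment $a^{(t+1)}-a^{(t)}$ equals $\frac1n(g_j^{(t)}-y_j^{(t)})$ for a uniform index $j$. By (5),

$$\mathbf E_t\|a^{(t+1)}-a^{(t)}\|^2\le\frac{\eta L}n\hat X_t,\qquad\text{hence}\qquad \mathbf E_t[A_{t+1}]\le A_t+D_t+\frac{\eta L}n\hat X_t.\tag{9}$$

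Iteration $t+1$ sets a uniformly chosen summand of $\Gamma_t(\theta^{(t)})$ to zero, so $\hat X_t=\frac n{n-1}\mathbf E_t[X_{t+1}]$.

Now add the bound on $\mathbf E_t[A_{t+1}]$ to each tangent inequality. The term $D_t$ cancels, and we obtain (6) and (7), because $\frac{n-\eta L}{n-1}=\frac1{1-\beta}$. Summing (6) from time $S$ on gives the first part of (8), since $\frac{1-\beta}\beta=\frac{n-1}{1-\eta L}$. Adding $X_S\le Z_S$ gives the second. □

The main difficulty is that $T$ selects a moment at which the observed norms are small, possibly by chance. The next lemma controls this selection without a union bound. Its proof follows Burkholder's special function method, in the pathwise form used for Doob's inequalities in [1].

**Lemma 3.** *Let $0<\alpha<\beta\le\frac12$. Let $A_t$ and $X_t$ be non-negative, integrable, adapted processes satisfying (6), with $Z_t=A_t+X_t$. Let $b_1\ge Z_1$ be deterministic, $b_t=(1-\alpha)b_{t-1}+\alpha A_t$, and $T=\inf\{t:b_t\le\epsilon^2\}$. Then*

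$$\mathbf E\big[Z_T\mathbf 1_{\{T<\infty\}}\big]\le\frac\beta{\beta-\alpha}\,\epsilon^2.$$

*Proof.* By scaling assume $\epsilon=1$. The case $b_1\le1$ is trivial, so let $b_1>1$. Put $p=\beta/\alpha>1$, $q=p/(p-1)$, and

$$\Psi(z,b)=q+\frac{z-qb}{b^p}.$$

This function is affine and increasing in $z$, and non-negative for $z\ge0$ and $b\ge1$. Moreover $\Psi(z,1)=z$ and $\Psi(Z_1,b_1)\le q$. We claim that for $0\le A\le Y$, $b>0$ and $0\le\lambda\le\alpha$,

$$\Psi\big(Y+p\lambda(A-Y),\;b+\lambda(A-b)\big)\le\Psi(Y,b).\tag{10}$$

As $\Psi-q$ is homogeneous, we may take $b=1$. With $x=A-1\ge-1$ the claim becomes

$$(1-p\lambda)Y+p\lambda A-q(1+\lambda x)\le(Y-q)(1+\lambda x)^p.$$

Bernoulli's inequality gives $(1+\lambda x)^p\ge1-p\lambda$. The right side thus grows at least as fast in $Y$ as the left, and it suffices to treat $Y=A$. We then need

$$1-q+(1-q\lambda)x\le\varphi(x):=(1+x-q)(1+\lambda x)^p.$$

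Since $(q-1)p=q$, the left side is the tangent of $\varphi$ at $0$. Furthermore,

$$\varphi''(x)=p\lambda(1+\lambda x)^{p-2}\big[2-\lambda+(p+1)\lambda x\big].$$

For $x\ge-1$ the bracket is at least $2-2\alpha-\beta>0$. So $\varphi$ is convex there, which proves (10).

On the event $T>t$, apply (10) with $b=b_t>1$, $A=A_{t+1}$ and $Y=A_{t+1}+X_{t+1}/(1-\beta)$. Choose $\lambda\in[0,\alpha]$ such that $b+\lambda(A-b)=\max\{b_{t+1},1\}$. Since

$$Z_{t+1}=Y+\beta(A-Y)\le Y+p\lambda(A-Y),$$

we get $\Psi(Z_{t+1},\max\{b_{t+1},1\})\le\Psi(Y,b_t)$. By (6), the conditional expectation of the right side is at most $\Psi(Z_t,b_t)$.

Thus $\Psi(Z_t,\max\{b_t,1\})$, stopped at $T$, is a non-negative supermartingale. Its initial value is at most $q$, and its value at time $T$ is $Z_T$. Fatou's lemma completes the proof. □

**Lemma 4.** *We have $\|g^{(t-1)}\|^2\le(1+n\eta L)Z_t$. If $f$ is $\mu$-strongly convex, then $f(\theta^{(t-1)})-f^*\le\frac{1+n\eta\mu}{2\mu}Z_t$.*

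*Proof.* By (5), $\|g^{(t-1)}\|\le\sqrt{A_t}+\sqrt{n\eta LX_t}$. The Cauchy–Schwarz inequality gives the first claim.

For the second, write $\theta=\theta^{(t-1)}$, $a=a^{(t)}$ and $\Gamma=\Gamma_t(\theta)$. Let $\bar\theta$ minimize the $\mu$-strongly convex function $\Gamma_t\ge0$. Then $\frac\mu2\|\theta-\bar\theta\|^2\le\Gamma$. Also $g(\bar\theta)=a$, so $f(\bar\theta)-f^*\le\|a\|^2/(2\mu)$. Since $f-\Gamma_t$ is affine with slope $a$,

$$f(\theta)-f^*\le\Gamma+\langle a,\theta-\bar\theta\rangle+\frac{\|a\|^2}{2\mu}\le\frac1{2\mu}\big(\|a\|+\sqrt{2\mu\Gamma}\big)^2.$$

Insert $2\mu\Gamma=n\eta\mu X_t$ and apply Cauchy–Schwarz again. □

**Lemma 5.** *For every $\alpha\in(0,1)$ the time $T$ is almost surely finite. Under strong convexity it satisfies (4).*

*Proof.* Summing (7) and using (8) yields

$$\sum_{s\ge t}\mathbf E[A_s]\le\frac1\eta\,\mathbf E\big[f(\theta^{(t-1)})-f^*\big]+\frac n{2(1-\eta L)}\mathbf E[Z_t].$$

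Hence $\sum_t\mathbf E[b_t]<\infty$, and $T$ is almost surely finite.

In the strongly convex case, combine this bound with Lemma 4, with (8), and with $1/\beta\le n/(1-\eta L)$. The result is

$$\sum_{s\ge t}\mathbf E[Z_s]\le(\sigma-1/\alpha)\,\mathbf E[Z_t].$$

Define $B_1=b_1$ and $B_t=(1-\alpha)B_{t-1}+\alpha\mathbf E[Z_t]$, so that $\mathbf E[b_t]\le B_t$. As $\mathbf E[Z_t]$ is non-increasing, so is $B_t$, and $B_t\ge\mathbf E[Z_t]$. Therefore

$$(m+1)B_{t+m}\le\sum_{s\ge t}B_s=\frac{B_t}\alpha+\sum_{s>t}\mathbf E[Z_s]\le\sigma B_t.$$

For $m=\lfloor e\sigma\rfloor$ we get $B_{t+m}\le B_t/e$. By Markov's inequality, $\mathbf P(T>1+km)\le\min\{1,e^{-k}b_1/\epsilon^2\}$. The sum of these bounds over $k\ge0$ is at most $2+\ln(b_1/\epsilon^2)$, which gives (4). □

The factors $1+n\eta L$ and $1+n\eta\mu$ are asymptotically attained on the simplest possible problem. Since $q\to1$ as $\alpha/\beta\to0$, the leading constant is then sharp as well.

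**Proposition 6.** *Let $f_i(\theta)=\frac L2\theta^2$ for all $i$, so that $\mu=L$, and let $g^{(0)}=1$. Consider a sequence of parameters with $\eta L<1$, $\alpha\le1/n$ and $c=n\eta L\to\infty$.*

*(a) For suitable tolerances $\epsilon$, the smoothed criterion satisfies $g(\hat\theta)^2/(c\epsilon^2)\to1$ in probability.*

*(b) For every fixed $\epsilon\in(0,1)$, the plain criterion returns a point $\theta$ with $g(\theta)^2/c\to1-\epsilon^2$ in probability.*

*Proof.* Let $\omega=\sqrt c/n$, and note that $\omega^2=\eta L/n\to0$. The vector $w_t=(g^{(t-1)}/\sqrt c,\;a^{(t)})^\top$ satisfies $w_1\to(0,1)^\top$ and

$$w_{t+1}=Rw_t+\xi_{t+1},\qquad R=\begin{pmatrix}1&-\omega\\ \omega&1-\omega^2-\omega/\sqrt c\end{pmatrix},$$

where the $\xi_t$ are martingale differences. By (9) and $\mathbf E[X_{t+1}]\le Z_1=1$, we have $\mathbf E\|\xi_{t+1}\|^2\le\frac{\eta L}{n-1}\le2\omega^2$.

The matrix $R$ differs from the rotation by $\omega$ by $o(\omega)$. So $R^t$ differs from the rotation by $\omega t$ by $o(1)$, uniformly in $|t|\le2/\omega$. By Doob's inequality, the martingale $\sum_{s=2}^tR^{1-s}\xi_s$ tends to zero in probability, uniformly in $t\le2/\omega$. In the same sense,

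$$w_t=(-\sin\omega t,\;\cos\omega t)^\top+o(1).$$

This proves (b). Since $\alpha/\omega\le c^{-1/2}\to0$, it also gives

$$\frac\omega\alpha(1-b_t)=\omega\sum_{s=2}^t(1-\alpha)^{t-s}(1-A_s)=\int_0^{\omega t}\sin^2x\,dx+o(1).$$

Choose $\epsilon^2=1-\frac{\pi\alpha}{4\omega}$. Then $\epsilon\to1$ and $\omega T\to\pi/2$ in probability, which proves (a). □

At the default learning rate, the plain criterion thus returns a gradient of order $\sqrt n$ times the *initial* one. It fires near a turning point of an oscillation.

## 3 Analysis of criteria with short memory

In view of [4], one might hope that a small learning rate makes smoothing unnecessary. Under random sampling this is false. The required memory does not depend on the learning rate.

**Theorem 7.** *Let $n\ge3$ and $0<\eta<1/L$.*

*(a) If $\alpha<1/n$, then (2) and (3) hold with $q$ replaced by a finite constant that depends only on $n$, $\eta L$ and $\alpha$.*

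*Moreover, there is a one-dimensional problem, with $f$ a strongly convex quadratic, that has the following two properties.*

*(b) If $1/n<\alpha<1$, then $\mathbf E\|g(\hat\theta)\|^2/\epsilon^2\to\infty$ as $\epsilon\to0$.*

*(c) No iterate is optimal, yet almost surely, for every $w\in\mathbb N$, there are $w$ consecutive iterations with $a^{(t)}=0$.*

Part (c) defeats the plain criterion and every variant that requires $\|a^{(t)}\|\le\epsilon$ throughout a window of fixed length. It also defeats tests on the change of the iterate over an epoch. Each of these rules stops by a finite random time that does not depend on $\epsilon$. Its error therefore almost surely stays bounded away from zero as $\epsilon\to0$.

*Proof of (a).* By Lemma 4 and scaling, it suffices to bound $\mathbf E[Z_T]$ for $\epsilon=1$. Smoothness of $\Gamma_t$ and (5) give

$$\sqrt{\hat X_t}\le\sqrt{X_t}+\sqrt{\eta LA_t/n}\le\sqrt{X_t}+\sqrt{A_t}.$$

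For every drawn index we have $X_{t+1}\le\hat X_t\le2Z_t$ and, by (5), $\|a^{(t+1)}-a^{(t)}\|^2\le\hat X_t$. Hence $Z_{t+1}\le8Z_t$.

Fix $\delta\in(0,\frac12]$ with

$$\rho:=\Big(1-\frac1n\Big)\frac{1+\delta}{1-\delta}<1-\alpha,$$

and write $\rho=(1-\alpha)^\nu$ with $\nu>1$. Call time $t$ *quiet* if $A_t<\delta^2Z_t$. At a quiet time, $\hat X_t\le(1+\delta)^2Z_t$ and $Z_t\le X_t/(1-\delta^2)\le2X_t$. Since $\mathbf E_t[X_{t+1}]=(1-\frac1n)\hat X_t$, it follows that

$$\mathbf E_t\big[Z_{t+1}\mathbf 1_{\{t+1\text{ quiet}\}}\big]\le\rho Z_t\qquad\text{if $t$ is quiet.}\tag{11}$$

If $T$ is not quiet, then $Z_T\le A_T/\delta^2\le1/(\alpha\delta^2)$. Otherwise let $s,\dots,T$ be the maximal run of quiet times ending in $T$. Time $1$ is not quiet, so $s\ge2$ and

$$Z_s\le8Z_{s-1}\le\frac{8b_{s-1}}{\alpha\delta^2}.$$

Together with $(1-\alpha)^{T-s+1}b_{s-1}\le b_T\le1$, this gives

$$(1-\alpha)^{T-s}Z_s\le K:=\frac8{\alpha(1-\alpha)\delta^2}.$$

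Sum over all possible $s$ and $r=T-s$, and iterate (11):

$$\begin{aligned}\mathbf E\big[Z_T\mathbf 1_{\{T\text{ quiet}\}}\big]&\le\mathbf E\sum_{s\text{ quiet}}Z_s\sum_{r\ge0}\rho^r\,\mathbf 1_{\{(1-\alpha)^rZ_s\le K\}}\\&\le\frac2{1-\rho}\,\mathbf E\sum_sX_s\min\{1,(K/Z_s)^\nu\}\\&=\frac2{1-\rho}\int_K^\infty\frac{\nu K^\nu}{x^{\nu+1}}\;\mathbf E\sum_sX_s\mathbf 1_{\{Z_s\le x\}}\,dx.\end{aligned}$$

The last expectation is at most $x/\beta$, by (8) applied to the first time with $Z_s\le x$. The total is therefore at most $\frac{2\nu K}{(1-\rho)(\nu-1)\beta}$. □

*Proof of (c).* Let

$$U=\bigcup_{m\in\mathbb Z}\Big([\tfrac12\,4^m,\,4^m]\cup[-2\cdot4^m,\,-4^m]\Big),\qquad \psi_2(\theta)=\int_0^\theta\mathbf 1_U(x)\,dx,\qquad\psi_1(\theta)=-\psi_2(-\theta).$$

Both functions are non-decreasing and $1$-Lipschitz, and vanish at $0$. The sets $U$ and $-U$ partition the line up to a null set, so $\psi_1(\theta)+\psi_2(\theta)=\theta$. For every $r=4^m$,

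$$\psi_2=\tfrac23r\ \text{ on }[r,2r],\qquad\psi_1=-\tfrac23r\ \text{ on }[-2r,-r].$$

Choose $h\in(0,L]$ such that $\gamma=\eta h/n$ is transcendental and at most $1/100$. Let $g_1=h\psi_1$, $g_2=h\psi_2$, and $g_i=0$ for $i\ge3$. Then $f(\theta)=\frac h{2n}\theta^2$ up to a constant. Start at $\theta^{(0)}=1$, and write $u_i=y_i/h$ and $v=u_1+u_2$. An iteration sets $u_i=\psi_i(\theta)$ if $i\in\{1,2\}$ is drawn, and then moves $\theta$ by $-\gamma v$.

Away from zero, each $\psi_i$ is piecewise affine with rational coefficients. By induction, along any index sequence $\theta$, $u_1$ and $u_2$ are polynomials in $\gamma$ with rational coefficients, and the polynomial for $\theta$ has constant term $1$. Since $\gamma$ is transcendental, $\theta$ is never zero.

We now show that $v=0$ can be reached from any state in a bounded number of steps. Let $M=\max\{|\theta|,|u_1|,|u_2|\}>0$ in the given state.

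1. If $|\theta|\ge M/2$, draw $1$ and then $2$. The new $v$ is within $2\gamma M$ of the old $\theta$. If $|\theta|<M/2$, then $|u_i|=M$ for some $i\in\{1,2\}$, and we draw the other of these two indices. In both cases we end with $|v|\ge M/4$ and $|\theta|,|u_1|,|u_2|,|v|\le2M$. By the symmetry $(\theta,u_1,u_2)\mapsto(-\theta,-u_2,-u_1)$ we may assume $v<0$.
2. Take $r=4^m\in[12M,48M)$. Draw $3$ until $\theta\in[r,2r]$. The steps have length between $\gamma M/4$ and $2\gamma M$, so this takes at most $200/\gamma+1$ iterations. Then draw $2$. Now $u_2=\frac23r$ and $v\in[r/2,r]$.
3. Draw $3$ until $\theta\in[-2r,-r]$, which takes at most $6/\gamma+1$ iterations. Then draw $1$. Now $v=0$.

This uses at most $N=\lceil206/\gamma\rceil+6$ iterations, and further draws of $3$ preserve $v=0$. Given any past, the next $N+w$ iterations therefore contain $w$ consecutive zeros with probability at least $n^{-N-w}$. Applying this to successive blocks proves (c). □

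*Proof of (b).* In the same problem, fix an index sequence along which $a^{(t)}$ first vanishes at some time $t_0$. The last index is $1$ or $2$. As long as the other of these two is not drawn, the state is frozen at a non-optimal point, and $b_t$ shrinks by the factor $1-\alpha$ per iteration.

For all small $\epsilon$, the criterion thus returns this point with probability at least $n^{-t_0}(1-\frac1n)^r$, where $r=\lceil\ln(\epsilon^2/b_{t_0})/\ln(1-\alpha)\rceil$. This is at least a constant times $\epsilon^{2\zeta}$, with

$$\zeta=\frac{\ln(1-1/n)}{\ln(1-\alpha)}<1.\qquad\square$$

The deterministic order is therefore essential in [4]. So is the small learning rate, as the last result shows. Its proof adapts the characteristic root argument from the oscillation theory of delay equations [6]. Put

$$P(\rho)=\sum_{k=0}^{n-1}\rho^{-k},\qquad c_n=\max_{0<\rho<1}\frac{n^2(1-\rho)}{P(\rho)}.$$

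**Proposition 8.** *Let the indices be selected in round-robin order. If $n\eta L\le c_n$, then $\|g^{(t-1)}\|\le2\|a^{(t)}\|$ for every problem and all $t$. If $n\eta L>c_n$, then there is a quadratic problem with $a^{(t)}=0\ne g^{(t-1)}$ for some $t$. As $n\to\infty$,*

$$c_n\to\max_{\lambda>0}\frac{\lambda^2}{e^\lambda-1}=0.6476\ldots$$

*Proof.* Iterates with negative time index are read as $\theta^{(0)}$. In sums over $a^{(t-k)}$, terms with $t-k<1$ are omitted.

Let $n\eta L\le c_n$, and let $\rho$ be a maximizer in the definition of $c_n$. Stationarity gives

$$\frac\rho{1-\rho}=\frac1{P(\rho)}\sum_{k=0}^{n-1}k\rho^{-k}\ge\frac{n-1}2,$$

so $n(1-\rho)\le2$. The substitution $\lambda=n(1-\rho)$ then yields the stated limit. From $a^{(t+1)}-a^{(t)}=\frac1n(g_j^{(t)}-g_j^{(t-n)})$, with $j=j^{(t+1)}$, we get

$$\|a^{(t+1)}\|\ge\|a^{(t)}\|-\frac{\eta L}n\sum_{k=0}^{n-1}\|a^{(t-k)}\|.\tag{12}$$

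As $\frac{\eta L}nP(\rho)\le1-\rho$, induction shows $\|a^{(t+1)}\|\ge\rho\|a^{(t)}\|$. With Chebyshev's sum inequality,

$$\|g^{(t-1)}-a^{(t)}\|\le\frac{\eta L}n\sum_{k=1}^{n-1}(n-k)\rho^{-k}\|a^{(t)}\|\le\frac{\eta L}2P(\rho)\|a^{(t)}\|\le\|a^{(t)}\|.$$

Now let $n\eta L>c_n$, and take $f_i=\frac h2\theta^2$ and $\theta^{(0)}=1$. Suppose that for $h=L$ all $a^{(t)}$ are positive. Then (12) is an equality, and by induction the ratios $a^{(t+1)}/a^{(t)}<1$ are non-increasing. Their limit $\rho$ is positive, since otherwise the term $k=1$ in (12) would eventually make $a^{(t+1)}$ negative. It satisfies $1-\rho=\frac{\eta L}nP(\rho)$, contradicting $n\eta L>c_n$. So $a^{(t_1)}\le0$ for some $t_1$.

Each $a^{(t)}/h$ is a polynomial in $h$ with value $1$ at $h=0$. By continuity, some $h\in(0,L]$ gives $\min_{t\le t_1}a^{(t)}=0$. Let $t$ be the first zero. The iterates decrease strictly up to $\theta^{(t-1)}$, and the last $n$ of them have mean $a^{(t)}/h=0$. Hence $\theta^{(t-1)}<0$. □

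## 4 Discussion and Conclusion

The norm of the average gradient suffices to stop randomized SAG rigorously. The reason is Lemma 2: the part of the error that the norm does not reveal decays on the time scale of an epoch, regardless of the condition number. A criterion that forgets more slowly outlasts this hidden error. One that forgets faster can be fooled by a single stale component.

Small steps help on two different scales. Certifying the gradient norm up to a constant with (1) takes $\eta=\mathcal O(\frac1{nL})$, the regime of [4]. Certifying the objective gap takes only $\eta=\mathcal O(\frac1{n\mu})$, which is compatible with the full speed of SAG. Periodically computing the full gradient is a valid alternative, but it costs one pass over the data per test.

The initial pass can also be avoided when all $f_i\ge0$. The proofs of (2) and (3) use only that $\ell_i^{(t)}$ is an affine minorant of $f_i$ with slope $y_i^{(t)}$, and that it becomes a tangent when refreshed. They therefore cover the initialization $y_i^{(0)}=0$. One takes $\ell_i^{(0)}=0$ and $\theta^{(-1)}=\theta^{(0)}$, and starts (1) at time $0$ with any $b_0\ge\frac2{n\eta}f(\theta^{(0)})$.

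We have not settled the boundary case $\alpha=1/n$. We also do not know whether the constant in Theorem 7(a) can be bounded in terms of $n\alpha$ and $\eta L$ alone when $\beta\le\alpha<1/n$.
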